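# The Best Rate of Convergence to the Bayes Optimal Classifier for a Given Consistency Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are usually trained by minimizing a convex surrogate loss over a convex class of scores. Zhang, Liu and Tao assign to such a loss a consistency intensity $I$ and arrive at the excess risk rate $n^{-I/2}$. How fast can the minimizer converge if we know only that the Bayes classifier lies in a VC class, and the score class is the best one for the loss and the sample size? We answer this question for bounded, symmetric, convex score classes that contain the VC class. For every $I<1$, the optimal worst-case rate is $n^{-I/(2+I)}$, up to a logarithmic factor. Two consequences follow. (1) The logistic and exponential losses have rate $n^{-1/5}$, against $n^{-1/2}$ for the hinge loss on the same distributions. (2) The modified hinge loss $(1-z)_+^{1+\Delta}$ has rate $(\Delta^3/n)^{1/5}+n^{-1/2}$, uniformly in $0<\Delta\le1$.

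## I. Introduction

The 0-1 loss is hard to minimize, so learning algorithms replace it by a convex surrogate $\phi$. Zhang (2004) and Bartlett et al. (2006) bound the excess 0-1 risk in terms of the excess $\phi$-risk. Zhang, Liu and Tao (2018) summarize this bound by an exponent $I$, the *consistency intensity*: a surrogate rate $n^{-p}$ gives a classification rate $n^{-pI}$. Taking $p=1/2$, they rank the hinge loss above the logistic and exponential losses, and they propose losses that vary with $n$. They leave open the fastest rate that a surrogate can achieve.

Their standing assumption is that the score class $\mathcal F$ contains the Bayes classifier, and they take this to mean that the surrogate approximation error is zero. That step is valid for the hinge loss. It fails for the logistic loss, whose minimizer depends on the whole conditional probability function.

In this paper we keep only the assumption on the Bayes classifier, so that all losses face the same distributions. The Bayes classifier lies in a known class $\mathcal H$, and each loss may use the convex class $\mathcal F\supseteq\mathcal H$ that suits it best at sample size $n$. We determine the resulting rates, in the worst case over $\mathcal H$ and up to logarithms.

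| Loss | Zhang, Liu and Tao, with $p=1/2$ | Optimal rate |
|---|---|---|
| hinge | $n^{-1/2}$ | $n^{-1/2}$ (known) |
| logistic, exponential | $n^{-1/4}$ | $n^{-1/5}$ |
| any loss of intensity $I<1$ | $n^{-I/2}$ | $n^{-I/(2+I)}$ |
| $(1-z)_+^{1+\Delta}$ | $\Delta^{1/2}n^{-1/4}$ | $(\Delta^3/n)^{1/5}+n^{-1/2}$ |

The upper bounds hold for every VC class. The lower bounds hold for classes of size polynomial in $n$. For a fixed loss, they also hold for a fixed VC class, with an arbitrarily small loss in the exponent.

**Advantages and Disadvantages.** Our lower bounds concern the actual error of the empirical minimizer. They cover score classes of any dimension, and they allow both the class and the loss to depend on $n$. They do require $\mathcal F$ to be symmetric, uniformly bounded and chosen before the sample is seen. Particular classes $\mathcal H$ may allow faster rates. We make no claim about computation.

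**Organization.** Section II gives the setting and related work. Section III proves the upper and lower bounds. Section IV applies them to specific losses, and Section V concludes.

## II. Preliminaries

### A. Notation

Let $(X,Y)\in\mathcal X\times\{\pm1\}$ and $\theta(x)=\mathbb E[Y\mid X=x]$. To avoid measurability questions, all distributions are discrete. No bound depends on the size of the support.

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be nonempty, with $\mathcal H=-\mathcal H$. Let $\mathcal P(\mathcal H)$ be the set of distributions that have a Bayes classifier $h\in\mathcal H$, meaning $h\theta\ge0$. Let $D_n$ be the logarithm of the largest number of sign patterns of $\mathcal H$ on $n$ points. If $\mathcal H$ has VC dimension $d$, then $D_n\le d\log(n+1)$.

We write $R$, $R^*$ and $R_\phi$ for the 0-1 risk, the Bayes risk and the $\phi$-risk. However the points with $f(x)=0$ are labelled,
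$$\mathbb E\,|\theta|\mathbf 1\{hf<0\}\le R(f)-R^*\le\mathbb E\,|\theta|\mathbf 1\{hf\le0\}.\tag{1}$$

Fix $A\ge1$.

**Definition 1.** A class $\mathcal F$ is *admissible* if it is convex, is closed in the topology of pointwise convergence, and satisfies $\mathcal F=-\mathcal F$ and $\mathcal H\subseteq\mathcal F\subseteq[-A,A]^{\mathcal X}$.

Let $f_n$ minimize $\frac1n\sum_i\phi(Y_if(X_i))$ over $\mathcal F$. A minimizer exists by compactness, and our results hold for every rule that selects one. We study
$$\mathcal E_n(\mathcal F)=\sup_{P\in\mathcal P(\mathcal H)}\big(\mathbb E R(f_n)-R^*\big).$$

### B. Bayes-risk Consistency and Intensity

A convex $\phi$ is Bayes-risk consistent exactly when $\phi'(0)$ exists and is negative (Bartlett et al., 2006). We normalize $\phi'(0)=-1$ and define
$$r(z)=\phi(z)-\phi(0)+z,\qquad r_\theta(z)=\tfrac{1+\theta}2r(z)+\tfrac{1-\theta}2r(-z),\qquad\bar r=r_0.$$
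These functions are convex and nonnegative. The conditional $\phi$-risk of a score $z$ is $\phi(0)-\theta z+r_\theta(z)$, and the $\psi$-transform is $\psi(\theta)=\sup_z[\theta z-r_\theta(z)]$.

The loss has intensity $I$ if $\psi(\theta)/\theta^{1/I}$ has a finite positive limit as $\theta\downarrow0$. For $0<I<1$, put $\alpha=1/I$ and $q=1/(1-I)$. These exponents are conjugate, so $(\alpha-1)(q-1)=1$.

The next definition also covers losses that vary with $n$.

**Definition 2.** Fix $C_0\ge1$. A loss has *type* $(I,t)$, where $0<t\le1$, if on $[-A,A]$ it is $C_0$-Lipschitz and satisfies
$$t|z|^q/C_0\le\bar r(z)\le C_0t|z|^q.$$

Throughout, $c$ and $C$ denote positive constants that depend only on $I$, $A$ and $C_0$.

**Lemma 1.** Every loss of intensity $I<1$ has type $(I,1)$ for some $C_0$.

*Proof.* For $0\le\theta\le1/2$ we have $\bar r/2\le r_\theta\le3\bar r/2$. Let $z>0$ be small, and let the constants in this proof depend on $\phi$.

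We have $\frac32\bar r(z)\ge\theta z-C\theta^\alpha$. Choosing $\theta=cz^{q-1}$ gives $\bar r(z)\ge cz^q$.

Next choose $\theta=\bar r(z)/(2z)$, which tends to $0$ with $z$. By convexity, $\theta y-\bar r(y)/2\le0$ for $y\notin[0,z]$. Hence $c\theta^\alpha\le\psi(\theta)\le\theta z$, which gives $\bar r(z)\le Cz^q$.

Both bounds extend to $[-A,A]$, because $\bar r$ is even, continuous and positive away from $0$. Finally, a finite convex function on $\mathbb R$ is Lipschitz on compact sets. ∎

### C. Related Work in Surrogate Risk Optimization

Frongillo and Waggoner (2021) and Mao et al. (2024) show that the square-root comparison between excess risks cannot be improved for smooth, locally strongly convex losses. Mohri and Zhong (2026) obtain a linear comparison for smooth losses that are affine near zero. These results concern worst-case functions, and they do not bound the error of an empirical minimizer from below.

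Long and Servedio (2010), Ben-David et al. (2012) and Diakonikolas et al. (2019) show that convex surrogates can fail with linear scores. Kitagawa et al. (2021) show that only hinge losses remain consistent when constraints on the prediction set exclude the Bayes classifier. Lecué (2007) determines aggregation rates for the surrogate risk itself. None of these works finds the best classification rate over all score classes.

Our upper bound uses a class that is closed under an update which repairs errors. This idea appears in the work of Błasiok et al. (2023) on multicalibration, which does not address sample complexity. We control the class one layer at a time, as is usual for deep networks (Golowich et al., 2018), but we need a different estimate for each layer.

We use three standard facts. See Boucheron et al. (2013) for the first two and Devroye et al. (1996, Chapter 14) for the third. Here $\Gamma$ is a standard Gaussian vector.

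- **(F1)** By symmetrization and contraction, $\mathbb ER_\phi(f_n)-\inf_{\mathcal F}R_\phi\le\frac Cn\mathbb E\sup_{f\in\mathcal F}\sum_i\Gamma_if(X_i)$.
- **(F2)** By Rosenthal's inequality, a sum of independent centered variables in $[-1,1]$ with total variance at most $V$, where $V\ge1/2$, has $L^s$ norm at most $C_s\sqrt V$.
- **(F3)** For $2\le d\le n$, every learning rule has expected excess risk at least $c\sqrt{d/n}$ for some distribution on a $d$-point domain.

## III. The Optimal Rates of Convergence to the Bayes Optimal Classifier

The rate that we will establish is
$$\Lambda(n,D)=\sqrt{D/n}+t^{\frac{2-I}{2+I}}(D/n)^{\frac I{2+I}}.$$
With $\rho=(t^2n/D)^{1/(2\alpha+1)}$, the second term equals both $t/\rho$ and $\rho^{\alpha-1/2}\sqrt{D/n}$.

### A. Intuition of the Proofs

Take the logistic loss and a target error $\delta$. Split the domain into about $1/\delta$ blocks. The minimizer must be able to correct the sign inside any one block, even while it fits the noise level in all the others. So $\mathcal F$ must contain functions that follow a different hypothesis in every block.

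By convexity, $\mathcal F$ can then fit noise of size $\delta$ at $\delta^{-2}$ points in each block. That makes $\delta^{-3}$ points, and each needs $\delta^{-2}$ samples. Hence $n\gtrsim\delta^{-5}$.

For the upper bound, we close $\mathcal H$ under averaging and a small sign-correcting update. The main task is to show that this multiplies the Gaussian complexity by only $\delta^{-1/2}$.

### B. A Score Class That Attains the Rate

Let $0<\varepsilon\le1$ and $0<\kappa\le1/2$. Let $\mathrm{sh}(z)=\operatorname{sgn}(z)(|z|-\varepsilon)_+$ be soft thresholding, applied pointwise. For $h\in\mathcal H$, define
$$M_hf=(1-\kappa)\big(\mathrm{sh}(f)+\varepsilon h\big)+\kappa h.$$
Set $\mathcal F_0=\operatorname{conv}\mathcal H$ and $\mathcal F_{l+1}=\operatorname{conv}\{M_hf:f\in\mathcal F_l,\ h\in\mathcal H\}$. These classes increase with $l$, because $M_hh=h$. Let $\mathcal F^*$ be the closure of their union. It is admissible, takes values in $[-1,1]$, and is mapped into itself by every $M_h$.

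**Lemma 2.** For $P\in\mathcal P(\mathcal H)$ and $f\in\mathcal F^*$,
$$\tfrac\varepsilon2\big(R(f)-R^*\big)\le R_\phi(f)-\inf_{\mathcal F^*}R_\phi+2\bar r(\varepsilon)+2\kappa\bar r(1).$$

*Proof.* Let $h\in\mathcal H$ be a Bayes classifier. Fix $x$, and put $u=h(x)f(x)$ and $\vartheta=|\theta(x)|$. The conditional risk is $\phi(0)+Q(u)$, where $Q(u)=-\vartheta u+r_\vartheta(u)$ and $0\le r_\vartheta\le2\bar r$.

The number $u'=\mathrm{sh}(u)+\varepsilon$ lies between $u$ and $\varepsilon$, and $u'-u\ge\varepsilon\mathbf 1\{u\le0\}$. Since $r_\vartheta$ is convex,
$$Q(u')\le Q(u)-\varepsilon\vartheta\mathbf 1\{u\le0\}+2\bar r(\varepsilon).$$
Since $u\le1$, we also have $Q(1)\le Q(u)+2\bar r(1)$.

Now $h(x)M_hf(x)=(1-\kappa)u'+\kappa$. Convexity of $Q$ and (1) give
$$R_\phi(M_hf)\le R_\phi(f)-\tfrac\varepsilon2\big(R(f)-R^*\big)+2\bar r(\varepsilon)+2\kappa\bar r(1).$$
The claim follows because $M_hf\in\mathcal F^*$. ∎

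To bound the complexity of $\mathcal F^*$, we combine the Gaussian shift formula with the monotonicity of maximizers. In this subsection, $|\cdot|_s$ is the $\ell_s$ norm on $\mathbb R^n$.

**Lemma 3.** Consider finitely many triples $(u_i,m_i,b_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ with $(u_i-u_j)\cdot(m_i-m_j)\ge0$ for all $i,j$. Let $i^*$ be the smallest index that maximizes $\Gamma\cdot u_i+b_i$. Then
$$\mathbb E\exp\big(-\Gamma\cdot m_{i^*}-\tfrac12|m_{i^*}|_2^2\big)\le1.$$

*Proof.* Let $E_i\subseteq\mathbb R^n$ be the set where $i^*=i$. By the shift formula, the expectation equals $\sum_i\Pr(\Gamma\in E_i+m_i)$. It suffices to show that the sets $E_i+m_i$ are disjoint.

Let $i<j$, $y\in E_i$ and $y'\in E_j$. Then
$$y\cdot(u_i-u_j)\ge b_j-b_i>y'\cdot(u_i-u_j).$$
If $y+m_i=y'+m_j$, this gives $(m_j-m_i)\cdot(u_i-u_j)>0$, contrary to the hypothesis. ∎

**Lemma 4.** For any $x_1,\dots,x_n$,
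$$\mathbb E\sup_{f\in\mathcal F^*}\sum_i\Gamma_if(x_i)\le\sqrt{2nD_n}+2\sqrt{nD_n\varepsilon/\kappa}.$$

*Proof.* View all functions as vectors in $\mathbb R^n$, and let $K=\operatorname{conv}\mathcal H$. For $\lambda>0$ and a bounded set $G$, put
$$Z(G)=\mathbb E\sup_{g\in G}(\Gamma\cdot g+\lambda|g|_1).$$
We first prove the estimate for one layer:
$$Z\big(\mathrm{sh}(G+\varepsilon K)\big)\le Z(G)+\varepsilon D_n/\lambda.\tag{2}$$

By monotone convergence, it suffices to treat finitely many vectors $u=\mathrm{sh}(g+\varepsilon\bar h)$. For each one, fix $g\in G$ and a convex combination $\bar h=\sum_h\pi(h)h$.

Consider one coordinate. Let $s=1$ if $g\ge0$ there, and $s=-1$ otherwise. Since $|\bar h|\le1$, we have $u=s\big(|g|-\varepsilon(1-s\bar h)\big)_+$. Thus $u$ lies between $0$ and $g$. Moreover, $g-u=\beta\varepsilon(s-\bar h)$ for some $\beta\in[0,1]$, and we may take $\beta=1$ when $u\ne0$.

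For every $h\in\mathcal H$, define $m^h=\beta\varepsilon(s-h)$ coordinatewise. In each coordinate, $0\le sm^h\le2\varepsilon$. Therefore
$$g-u=\sum_h\pi(h)m^h,\qquad|g|_1-|u|_1=\sum_h\pi(h)|m^h|_1,\qquad|m^h|_2^2\le2\varepsilon|m^h|_1.\tag{3}$$

Fix $h$. In each coordinate, $m^h$ lies in $[\varepsilon(-1-h),\varepsilon(1-h)]$. It equals the right endpoint when $u>0$ and the left endpoint when $u<0$. So the triples $(u,\lambda m^h/\varepsilon,\lambda|u|_1)$ satisfy the hypothesis of Lemma 3, coordinate by coordinate.

The maximizing index does not depend on $h$. At that index, put $V_h=-\Gamma\cdot m^h-\lambda|m^h|_1$. Lemma 3 and the last part of (3) give $\mathbb E\exp(\lambda V_h/\varepsilon)\le1$. There are at most $\exp(D_n)$ vectors $h$, so $\mathbb E\max_hV_h\le\varepsilon D_n/\lambda$. By the first two parts of (3),
$$\Gamma\cdot u+\lambda|u|_1=\Gamma\cdot g+\lambda|g|_1+\sum_h\pi(h)V_h.$$
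This proves (2).

Now set $G_0=(1-\varepsilon)K$ and $G_{l+1}=(1-\kappa)\operatorname{conv}\mathrm{sh}(G_l+\varepsilon K)+\kappa G_0$. Since
$$M_hf=(1-\kappa)\mathrm{sh}(f)+\kappa(1-\varepsilon)h+\varepsilon h,$$
induction gives $\mathcal F_l\subseteq G_l+\varepsilon K$. By convexity and (2),
$$Z(G_{l+1})\le(1-\kappa)\big(Z(G_l)+\varepsilon D_n/\lambda\big)+\kappa Z(G_0).$$
Hence $Z(G_l)\le Z(G_0)+\varepsilon D_n/(\lambda\kappa)$ for all $l$.

Finally, $\mathbb E\max_h\Gamma\cdot h\le\sqrt{2nD_n}$. So the expectation in the lemma is at most $\sqrt{2nD_n}+\lambda n+\varepsilon D_n/(\lambda\kappa)$. Optimizing over $\lambda$ completes the proof. ∎

**Theorem 1.** Let $\phi$ have type $(I,t)$. For every $\mathcal H$ and $n$, some admissible $\mathcal F$ satisfies
$$\mathcal E_n(\mathcal F)\le C\Lambda(n,D_n).$$

*Proof.* Take $D=D_n$, $\bar\rho=\max(\rho,1)$, $\varepsilon=\bar\rho^{\,1-\alpha}$ and $\kappa=\varepsilon/(2\bar\rho)$. Lemma 2, (F1) and Lemma 4 give
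$$\mathcal E_n(\mathcal F^*)\le C\Big(t\varepsilon^{q-1}+\frac{t\kappa}\varepsilon+\frac1\varepsilon\sqrt{\frac{\varepsilon D}{\kappa n}}\Big)\le C\Big(\frac t{\bar\rho}+\bar\rho^{\,\alpha-1/2}\sqrt{\frac Dn}\Big).$$
If $\rho\ge1$, both terms in the last bracket equal $t/\rho$. Otherwise both are at most $\sqrt{D/n}$. ∎

### C. A Lower Bound for All Admissible Classes

**The configuration.** Let $\ell$ be prime, and let $k,B,d$ be positive integers. Let $T$ consist of $Bd$ disjoint copies of $\mathbb F_\ell^k$, called *blocks*. Let $\mathcal J\subset\mathbb F_\ell^k$ be the set of vectors with first coordinate $1$. Put
$$J=|\mathcal J|=\ell^{k-1},\qquad N=|T|=Bd\ell J,\qquad\omega=\sqrt{N/n}.$$

A *hyperplane* is a set $\{x:j\cdot x=a\}$ inside one block, where $j\in\mathcal J$ and $a\in\mathbb F_\ell$. There are $N$ hyperplanes.

We say that $\mathcal H$ *contains the configuration* if $T\subseteq\mathcal X$ and the following holds. For every union $U$ of at most $d$ hyperplanes, including $U=\emptyset$, some $h\in\mathcal H$ equals $-1$ on $U$ and $+1$ on $T\setminus U$.

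Until the end of Proposition 1, assume that $\mathcal H$ contains the configuration, $\phi$ has type $(I,t)$, and $\mathcal F$ is admissible. Put $\delta=\mathcal E_n(\mathcal F)$. Assume also that $n$ exceeds a large constant and that, for a small enough constant $c_*$,
$$\omega\le\min\{c_*t,\ c_*\ell^{-2\alpha q},\ 1/\log n\},\qquad J\le(t/\omega)^{2\alpha-2}.\tag{4}$$

**Coupled samples.** We use distributions whose marginal is uniform on a set $T'\subseteq T$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_s$ refer to the uniform probability on $T'$. We generate labels by $Y_i=\operatorname{sgn}(\theta(X_i)-U_i)$, with independent $U_i$ uniform on $[-1,1]$. This couples the samples for different functions $\theta$.

Let $n_x^\pm$ be the label counts at $x$. The empirical risk minus $\phi(0)$ is
$$L(g)=-\langle w,g\rangle+\frac1{|T'|}\sum_x\varrho_x(g(x)),$$
where
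$$w_x=\tfrac{|T'|}n(n_x^+-n_x^-),\qquad\varrho_x(z)=\tfrac{|T'|}n\big(n_x^+r(z)+n_x^-r(-z)\big)\ge0.$$

Let $\Omega$ be the event that all counts lie in $[n/(8|T'|),\,n/|T'|]$. On $\Omega$, we have $\bar r/4\le\varrho_x\le2\bar r$. If $|\theta|\le1/2$, then Chernoff's bound and (4) give $\Pr(\Omega^c)\le4n\exp(-c\log^2n)=o(1)$.

Let $\theta'$ be a second function, with corresponding objective $L'$. Let $v_x$ be $|T'|/n$ times the number of labels at $x$ that differ between the two samples. Then
$$\mathbb Ev_x=\tfrac12|\theta(x)-\theta'(x)|,\qquad|L(g)-L'(g)|\le2C_0\langle v,|g|\rangle\quad(g\in\mathcal F).\tag{5}$$

The first lemma says that the minimizer is small wherever a small change of labels can flip its sign.

**Lemma 5.** Let $f$ and $f'$ minimize $L$ and $L'$ over $\mathcal F$. If the first sample satisfies $\Omega$, then
$$t\,\big\langle\mathbf 1\{ff'\le0\},|f|^q\big\rangle\le C\langle v,|f|+|f'|\rangle,\tag{6}$$
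$$t\big(\|f\|_q^{q-1}+\|f'\|_q^{q-1}\big)\le C\big(\|w\|_\alpha+\|v\|_\alpha\big).\tag{7}$$

*Proof.* Let $g=(f+f')/2$. Add the inequalities $L(f)\le L(g)$ and $L'(f')\le L'(g)$, and use (5). This gives
$$L(f)+L(f')-2L(g)\le C\langle v,|f|+|f'|\rangle.$$
The left side is the average over $x$ of twice the midpoint gap between the chord and the graph of $\varrho_x$, on the interval from $z=f(x)$ to $z'=f'(x)$. This gap is concave and nonnegative, so its midpoint value is at least half its maximum.

Suppose $zz'\le0$. The chord is nonnegative at $0$. So for $0<s<1$, the gap at $sz$ is at least
$$s\varrho_x(z)-\varrho_x(sz)\ge(cs-Cs^q)\,t|z|^q.$$
A small constant $s$ gives (6).

For (7), the inequality $L'(f')\le L'(0)=0$ and (5) give $ct\|f'\|_q^q\le\langle|w|+2C_0v,|f'|\rangle$. Now apply Hölder's inequality. The same argument applies to $f$. ∎

Put $\chi_j(x)=\mathbf 1\{j\cdot x=0\}-\mathbf 1\{j\cdot x=1\}$. Any two distinct elements of $\mathcal J$ are linearly independent, so the functions $\chi_j$ are orthogonal on a block. Each has $2J$ nonzero entries.

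A *pattern* is a function $\sigma$ on $T$ that equals some $\pm\chi_j$ on each block, where the sign and $j$ may vary between blocks. We next show that $\mathcal F$ must follow a pattern in all blocks at once.

**Lemma 6.** There are constants $c_1,c_2>0$ with the following property. If $\delta\le c_2t/B$, then every pattern $\sigma$ has an $f_\sigma\in\mathcal F$ such that $f_{-\sigma}=-f_\sigma$ and
$$\frac1N\sum_{x\in T}\sigma(x)f_\sigma(x)\ge c_1/\ell.$$

*Proof.* Let $T'$ be the support of $\sigma$. It has two halves $T_\pm=\{\sigma=\pm1\}$ of equal size. Take $\theta=t/2$ on $T_+$ and $\theta=0$ on $T_-$, and let $f$ be the empirical minimizer.

*The positive half.* Every constant $a\in[0,1]$ is the restriction to $T$ of a member of $\mathcal F$. For a suitable small constant $a$,
$$\mathbb EL(f)\le-at/4+2C_0ta^q\le-c_1t.$$
On the other hand, $L(f)\ge-\frac t2\langle\mathbf 1_{T_+},f\rangle-A\|w-\theta\|_1$. Since $\mathbb E\|w-\theta\|_1\le\omega\le c_*t$, we obtain $\mathbb E\langle\mathbf 1_{T_+},f\rangle\ge c_1$.

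*The negative half.* Split $T_-$ into $B$ sets $T_1,\dots,T_B$, each a union of $d$ hyperplanes. Let $0<\xi<1$. Change $\theta$ to $-\xi t$ on $T_i$ alone, and let $f^i$ be the resulting minimizer. The changed distribution lies in $\mathcal P(\mathcal H)$, so (1) gives
$$\mathbb E\big\langle\mathbf 1_{T_i},\mathbf 1\{f^i>0\}\big\rangle\le\delta/(\xi t).$$
At the other points of $T_i$, the condition $f>0$ implies $ff^i\le0$. Apply (6), (5) and the bound $|f|,|f^i|\le A$, and sum over $i$. This gives
$$\mathbb E\langle\mathbf 1_{T_-},f_+^q\rangle\le C\xi+A^qB\delta/(\xi t)+A^q\Pr(\Omega^c).$$
Choose $\xi$, and then $c_2$, so that the right side is at most $(c_1/2)^q$ for large $n$. Jensen's inequality then gives $\mathbb E\langle\mathbf 1_{T_-},f\rangle\le c_1/2$.

Put $f_\sigma=\mathbb Ef$, which is a finite convex combination of members of $\mathcal F$. The required inequality follows because $|T'|/N=2/\ell$. Replacing $f_\sigma$ by $(f_\sigma-f_{-\sigma})/2$ preserves it and makes the family odd. ∎

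From now on, $T'=T$. Averaging the functions $f_\sigma$ produces small functions that correlate with random signs.

**Lemma 7.** Suppose $\delta\le c_2t/B$. There are functions $g_\nu\in\mathcal F$, indexed by $\nu\in\{\pm1\}^T$, such that for uniform $\nu$,
$$\mathbb E\|g_\nu\|_q^q\le CJ^{-q/2},\qquad\mathbb E\langle\nu,g_\nu\rangle\ge c\,\ell^{-2}J^{-1/2}.$$

*Proof.* Let $\Gamma$ be standard Gaussian on $T$. Let $a_{b,j}$ be the sign of $\sum_x\Gamma_x\chi_j(x)$, where the sum is over block $b$. By orthogonality, these signs are independent and uniform.

For $\mathbf j\in\mathcal J^{Bd}$, let $\sigma(\mathbf j)$ be the pattern that equals $a_{b,j_b}\chi_{j_b}$ on block $b$. Let $g\in\mathcal F$ be the average of $f_{\sigma(\mathbf j)}$ over all $\mathbf j$.

To bound $g$, we use the averaging device of Hoeffding (1963) for U-statistics. Identify $\mathcal J$ with $\mathbb Z_J$. The $J$ patterns $\sigma(\mathbf j+s\mathbf 1)$, $s\in\mathbb Z_J$, use disjoint sets of signs. So the corresponding functions are independent. They are bounded by $A$, and they are centered by oddness. Since $g$ is an average of such $J$-term averages, (F2) gives
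$$\mathbb E|g(x)|^s\le C_sJ^{-s/2}\qquad(s\ge1).\tag{8}$$

Given the signs used by $\sigma(\mathbf j)$, the conditional mean of $\Gamma$ is $\sigma(\mathbf j)/\sqrt{\pi J}$. Lemma 6 therefore gives $\mathbb E\langle\Gamma,g\rangle\ge c/(\ell\sqrt J)$.

Let $\tilde\Gamma$ be $\Gamma$ clipped to $[-M,M]$. Then $|\Gamma_x-\tilde\Gamma_x|\le\Gamma_x^2/M$. By (8) and the Cauchy–Schwarz inequality, clipping changes the last expectation by at most $C/(M\sqrt J)$. So if $M$ is a large constant multiple of $\ell$, we still have $\mathbb E\langle\tilde\Gamma,g\rangle\ge c/(\ell\sqrt J)$.

Given $\Gamma$, draw independent signs $\nu_x$ with means $\tilde\Gamma_x/M$. Then $\nu$ is uniform, and $g_\nu=\mathbb E[g\mid\nu]\in\mathcal F$ has both required properties. ∎

**Proposition 1.** Under (4), with $\tau=2\alpha q+4\alpha^2$,
$$\mathcal E_n(\mathcal F)\ge c\min\{t/B,\ \ell^{-\tau}\omega\}.$$

*Proof.* We may assume $\delta\le c_2t/B$. Put $z=(\omega/t)^{\alpha-1}$. Then $tz^q=\omega z$, and $z\sqrt J\le1$ by (4). Let $L$, $w$, $\Omega$ and the minimizer $f$ refer to the sample with $\theta\equiv0$.

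*Step 1: the minimizer fits pure noise.* We have $\mathbb Ew_x^2=\omega^2$, and (F2) gives $\mathbb E|w_x|^s\le C_s\omega^s$. Hölder's inequality then gives $\mathbb E|w_x|\ge c\omega$. Since $\Pr(\Omega^c)=o(1)$, we also have $\mathbb E[\mathbf 1_\Omega|w_x|]\ge c\omega$. This expectation is the same for all $x$.

Let $\nu_x=\operatorname{sgn}w_x$, using an independent fair coin when $w_x=0$. Swapping the labels at any set of points preserves the law of the sample, as well as $|w|$ and $\Omega$. Thus $\nu$ is uniform and independent of $(|w|,\mathbf 1_\Omega)$.

For $0<\lambda\le1$, the function $\lambda z\sqrt J\,g_\nu$ belongs to $\mathcal F$. By Lemma 7,
$$\mathbb E\,\mathbf 1_\Omega L(f)\le-c\lambda\ell^{-2}\omega z+C\lambda^qtz^q.$$
Take $\lambda^{q-1}$ to be a small constant multiple of $\ell^{-2}$. Since $L(f)\ge-\langle w,f\rangle$, we obtain
$$\mathbb E\,\mathbf 1_\Omega\langle|w|,|f|\rangle\ge c\,\ell^{-2\alpha}\omega z.\tag{9}$$

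*Step 2: fitting noise forces sign errors.* Let $\omega\le\xi\le1$, and let $f^\pm$ be the minimizers for $\theta\equiv\pm\xi\omega$. Both distributions lie in $\mathcal P(\mathcal H)$. By (1), the set $W=\{f^+<0\}\cup\{f^->0\}$ satisfies $\mathbb E|W|/N\le2\delta/(\xi\omega)$.

For either perturbation, $v_x/\omega^2$ is binomial with mean $\xi/(2\omega)\ge1/2$. So (F2) gives $\mathbb Ev_x^\alpha\le C(\xi\omega)^\alpha$. Raising (7) to the power $\alpha$ yields
$$\mathbb E\,\mathbf 1_\Omega\big(\|f\|_q^q+\|f^+\|_q^q+\|f^-\|_q^q\big)\le Cz^q.$$

Outside $W$, either $ff^+\le0$ or $ff^-\le0$. Hence (6) and Hölder's inequality give
$$\mathbb E\,\mathbf 1_\Omega\|f\mathbf 1_{W^c}\|_q^q\le C\xi\omega z/t=C\xi z^q.$$

Split the left side of (9) over $W^c$ and $W$. Apply Hölder's inequality with exponents $(\alpha,q)$ to the first part and $(2\alpha,2\alpha,q)$ to the second. After division by $\omega z$, we get
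$$c\,\ell^{-2\alpha}\le C\xi^{1/q}+C\big(\delta/(\xi\omega)\big)^{1/(2\alpha)}.$$
Let $\xi$ be a small constant multiple of $\ell^{-2\alpha q}$. By (4), this choice satisfies $\xi\ge\omega$ when $c_*$ is small enough. It gives $\delta\ge c\,\xi\omega\ell^{-4\alpha^2}\ge c\,\ell^{-\tau}\omega$. ∎

**Theorem 2.** Let $\phi$ have type $(I,t)$. Let $n$ exceed a constant, and let $2\le d\le\sqrt n$ be an integer. There is a class $\mathcal H$ with $|\mathcal H|\le2(n+1)^d$ such that every admissible $\mathcal F$ satisfies
$$\mathcal E_n(\mathcal F)\ge c\Lambda(n,d).$$

*Proof.* Define $\rho$ with $D=d$, and let $\rho_0$ be a large constant.

If $\rho<\rho_0$, then $\Lambda(n,d)\le C\sqrt{d/n}$. In this case, take all sign functions on $d$ points and apply (F3).

Otherwise, take $\ell=2$ and $B=\lfloor\rho/2\rfloor$. Let $J$ be the largest power of two not exceeding $\rho^{2\alpha-2}$. Then
$$\frac t{2\rho}\le\omega\le\frac t\rho\le(d/n)^{1/(2\alpha+1)},$$
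so (4) holds. Let $\mathcal H$ consist of the functions that define the configuration, together with their negatives. Its size is at most $2(N+1)^d\le2(n+1)^d$. Proposition 1 gives $\mathcal E_n(\mathcal F)\ge ct/\rho\ge c\Lambda(n,d)$. ∎

This class has $D_n\le Cd\log n$. So Theorems 1 and 2 match within a factor $C\sqrt{\log n}$, simultaneously in $n$, $d$ and $t$. The exponent is also sharp among classes that do not depend on $n$.

**Theorem 3.** Let $\phi$ have intensity $I<1$, and let $\gamma>0$. There is a class $\mathcal H$ of finite VC dimension such that, for all large $n$ and every admissible $\mathcal F$,
$$\mathcal E_n(\mathcal F)\ge n^{-I/(2+I)-\gamma}.$$

*Proof.* Fix a large $k$. Let $\mathcal X$ contain countably many disjoint copies of $\mathbb F_\ell^k$ for every prime $\ell$. Let $\mathcal H$ consist of the constant $1$, the functions that equal $-1$ exactly on one hyperplane, and their negatives.

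A set shattered by the hyperplanes lies in one block and is affinely independent, so it has at most $k+1$ points. Adding negatives at most doubles the growth function. Hence $\mathcal H$ has finite VC dimension.

By Lemma 1, we may take $t=1$. Put $d=1$, $\rho=n^{1/(2\alpha+1)}$ and $y=\rho^{(2\alpha-2)/(k-1)}$. By Bertrand's postulate, there is a prime $\ell\in[y/2,y]$. Let $B=\lfloor\rho/\ell\rfloor$.

If $k$ is large enough that $y^{2\alpha q}=o(\rho)$, then for large $n$ we have $2^{-k/2}/\rho\le\omega\le1/\rho$, and (4) holds. Proposition 1 gives $\mathcal E_n(\mathcal F)\ge c\,2^{-k/2}y^{-\tau}/\rho$. It remains to choose $k$ so that also $y^\tau\le n^{\gamma/2}$. ∎

## IV. Applications

### A. Comparison of Surrogate Losses

*Example 1* (Hinge loss). This loss is affine on $[-1,1]$. For $\mathcal F$ the closed convex hull of $\mathcal H$ and $h$ a Bayes classifier, we have $R(f)-R^*\le R_\phi(f)-R_\phi(h)$. So (F1) gives the known rate $\sqrt{D_n/n}$; see Lecué (2007).

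*Example 2* (Logistic, exponential and squared hinge losses). These losses have $I=1/2$, so their optimal exponent is $1/5$. By Theorem 3, there is a fixed VC class on which no sequence of admissible classes attains $n^{-1/4}$. The ranking proposed by Zhang, Liu and Tao therefore holds for the actual worst-case risks, with a larger gap than their bounds suggest.

*Example 3* (Intensities near one). The loss $1-z+|z|^q$ has intensity $1-1/q$, so every $I\in(0,1)$ occurs. As $I\uparrow1$, the optimal exponent tends to $1/3$. It does not approach the hinge exponent $1/2$.

*Example 4* (Half-planes). Take $2B$ points in convex position in $\mathbb R^2$, with $B=\lfloor n^{1/3}\rfloor$. A half-plane can cut off any one of them, so half-planes contain the configuration with $\ell=2$ and $k=d=1$. By Proposition 1, every fixed loss of intensity $I<1$ has $\mathcal E_n(\mathcal F)\ge cn^{-1/3}$ for every admissible $\mathcal F$ and all large $n$. The hinge loss attains $O(\sqrt{\log n/n})$.

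### B. $\mathrm{SVM}_\Delta$: The Effect of Loss Modification

Zhang, Liu and Tao propose the loss $(1-z)_+^{1+\Delta}$, with $\Delta$ depending on $n$. Divide it by $1+\Delta$, and let $A=1$ and $0<\Delta\le1$.

The binomial series of $\bar r$ has only even powers, nonnegative coefficients, and first term $\Delta z^2/2$. Also $\bar r(1)=(2^\Delta-1)/(1+\Delta)\le\Delta$. Therefore $\Delta z^2/2\le\bar r(z)\le\Delta z^2$ on $[-1,1]$, and the loss has type $(1/2,\Delta)$ with $C_0=2$. Theorems 1 and 2 give the rate
$$\Lambda(n,D)=(\Delta^3D/n)^{1/5}+\sqrt{D/n}.$$

So decreasing $\Delta$ does accelerate convergence, until $\Delta$ reaches $\sqrt{D/n}$. Beyond that point nothing is gained. In particular, the rate $n^{-5/4}$ stated in their paper for $\Delta=n^{-2}$ cannot hold uniformly over distributions. Its derivation uses $\psi(\theta)\asymp\theta^2/\Delta$, which fails for $\theta\gg\Delta$ because $\psi(\theta)\le\theta$.

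Rescaling has the same effect. If $\phi$ has type $(I,1)$ and $0<s\le1$, then $\phi(sz)/s$ has type $(I,s^{q-1})$. Thus the theorems also give the optimal rate when the scores are confined to $[-sA,sA]$ and the class contains $s\mathcal H$. For the logistic loss, reaching the hinge rate in this way requires $s\lesssim\sqrt{D/n}$, up to logarithms.

## V. Conclusions and Future Work

We determined the best worst-case rate at which a surrogate risk minimizer can approach a Bayes classifier in a VC class, over all admissible score classes. For intensity $I<1$, the exponent is $I/(2+I)$. A class small enough to generalize faster makes sign errors while fitting the noise level, and a class large enough to avoid those errors overfits.

It remains open whether asymmetric or unbounded convex classes can do better, and whether the logarithmic gap can be closed. The exact exponent for specific classes such as half-spaces is also unknown.
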